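# Clock Predicates and Parameter Synthesis for Time Petri Nets with Finite State-Class Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite parametric state-class graph determines which markings of a parametric time Petri net with inhibitor arcs are reachable. Arias et al. also allow predicates on transition clocks, and state that their symbolic search terminates whenever this graph is finite. That statement fails, so we ask what *any* algorithm can decide about linear clock predicates under the same hypothesis. For nets with closed firing intervals and a finite state-class graph, we prove the following. With inhibitor arcs, state reachability is undecidable, even for one fixed 1-safe net with bounded intervals and no parameters. Without inhibitor arcs and with bounded intervals, the reachable states and their parameter values are effectively definable in linear real arithmetic. Without inhibitor arcs but with unbounded intervals, it is undecidable whether some parameter valuation avoids a predicate, yet decidable whether some valuation reaches it. This decidability theorem, our main result, allows any number of clocks and parameters.

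## 1 Introduction

In a time Petri net, each transition has an interval that limits how long it may wait before firing. *Parametric time Petri nets with inhibitor arcs* (PITPNs) let the endpoints depend on parameters, and let places suspend the clocks of transitions. Their standard abstraction is the *state-class graph* [7, 23], which records the possible times until each enabled transition fires. When this graph is finite, one can read from it the parameter values for which a marking is reachable.

Arias et al. [1, 2] analyze PITPNs with Maude and SMT solving. Their states record how long each transition has *already* waited, and their queries may test these clocks. They prune the search by *folding*, which discards a symbolic state contained in an earlier one. Corollary 1 of [1] states that this search terminates if the state-class graph is finite.

However, a state class describes the future of a run, whereas clocks describe its past. Example 1 below has a single class, and folding does not terminate on it. This leaves a question that concerns the nets themselves:

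> If the state-class graph is finite, which questions about clocks can be decided?

We consider the two problems underlying parameter synthesis in [1]. *Reachability* asks whether some parameter valuation lets the net reach a given linear predicate. *Safety* asks whether some valuation prevents this. For nets with closed intervals and a finite state-class graph, the answers are:

| Inhibitor arcs | Intervals | Reachability | Safety |
|---|---|---|---|
| yes | even if bounded | undecidable (Thm. 1) | undecidable (Thm. 1) |
| no | bounded | decidable (Thm. 2) | decidable (Thm. 2) |
| no | possibly unbounded | **decidable** (Thm. 4) | undecidable (Thm. 3) |

Section 3 hides an undecidable problem in clock values that state classes do not record. Section 4 adds one rule to the semantics, and obtains exact parameter synthesis for bounded intervals without inhibitor arcs. Section 5 treats unbounded intervals, where clocks can express divisibility between parameters. There we combine the pumping theory of distance automata with the arithmetic of addition and divisibility. Section 6 discusses related work. The proofs are in Appendix A.

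## 2 Preliminaries

This section fixes the semantics and the decision problems.

### 2.1 Nets and Clocks

A PITPN $\mathcal N$ has finite sets of places, transitions $T$ and parameters, together with input, output and inhibitor arcs, an initial marking, and a conjunction $K_0$ of linear constraints on the parameters. Each transition $t$ has a closed interval $[a_t,b_t]$. Its endpoints are affine in the parameters, and $b_t=\infty$ is allowed. All coefficients are rational, and $K_0$ implies $0\le a_t\le b_t$. The net has *bounded intervals* if no $b_t$ is $\infty$. A real valuation $\pi\models K_0$ gives a net $\pi(\mathcal N)$ without parameters.

A transition is *enabled* if its input places hold enough tokens. It is *active* if, in addition, none of its inhibitor places reaches the weight of the corresponding arc. It *persists* through the firing of a different transition $u$ if it is still enabled once the input tokens of $u$ have been removed.

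We use the clock semantics of [1]. A *state* $(M,x)$ consists of a marking and a clock value $x_t$ for each transition. Initially $x=0$. There are two kinds of steps:

- A *tick* of duration $d\ge0$ adds $d$ to the clock of each active $t$, provided that $x_t+d\le b_t$ for all these $t$.
- An active $u$ with $x_u\ge a_u$ may *fire*. This updates the marking and sets to $0$ the clocks of all transitions that do not persist, including $u$.

Let $\mathit{Reach}(\mathcal N)$ be the set of triples $(\pi,M,x)$ such that $(M,x)$ is reachable in $\pi(\mathcal N)$. A *state predicate* $\phi$ is a Boolean combination of rational linear inequalities on such triples. The *reachability problem* asks whether some $\pi\models K_0$ admits a reachable state satisfying $\phi$. The *safety problem* asks whether some $\pi\models K_0$ admits none.

### 2.2 State Classes

The *firing domain* of $(M,x)$ is
$$\prod_{t\text{ enabled in }M}[\max(0,a_t-x_t),\,b_t-x_t].$$
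The *class* of a firing sequence $\sigma$ is the pair $(M_\sigma,D_\sigma)$. Here $M_\sigma$ is the resulting marking, and $(\pi,\theta)\in D_\sigma$ if $\theta$ lies in the firing domain of a state that $\pi(\mathcal N)$ can occupy immediately after firing $\sigma$.

These are the usual classes [7, 23]. One obtains $D_{\sigma u}$ from $D_\sigma$ by requiring $\theta_u\le\theta_t$ for all active $t$, subtracting $\theta_u$ from the active coordinates, projecting onto the parameters and the persistent coordinates, and adding the intervals of the newly enabled transitions. Thus the class of $\sigma u$ depends only on $u$ and the class of $\sigma$.

The *state-class graph* consists of the nonempty classes and these edges. Two classes are identified only when they are equal. If the graph is finite, the construction above computes it. Our algorithms take as input a net promised to have a finite graph.

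**Example 1.** Take two independent self-loops $t_1,t_2$ with intervals $[0,\lambda]$ and $[0,1]$, where $\lambda\ge0$. Every sequence can fire at time $0$, so there is just one class. For each $\lambda>0$, a state with $x_{t_2}=1$ is reachable. But $n$ ticks give $x_{t_2}\le n\lambda$. Hence no finite search depth covers $\mathit{Reach}(\mathcal N)$, and folding cannot terminate.

## 3 Nets with Inhibitor Arcs

This section shows that, with inhibitor arcs, no other algorithm can replace folding.

**Theorem 1.** *There is a fixed 1-safe net with inhibitor arcs, no parameters, and only the intervals $[0,0]$, $[0,1]$ and $[1,1]$, whose state-class graph is finite and whose set of reachable states with rational clocks is r.e.-complete.*

Without parameters, the reachability and safety problems are complementary, so both are undecidable.

The net stores two numbers in $[0,1]$ and repeatedly removes binary digits from them. Each removal maps onto $[0,1]$, so the class always returns to the whole unit square. A suspended clock can certify that the two numbers were initially equal. The classes lose this information, but a clock predicate can test it.

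## 4 Parameter Synthesis with Bounded Intervals

This section gives an exact synthesis method for nets with bounded intervals and no inhibitor arcs. It accelerates cycles like the one in Example 1.

**Definition 1 (Leap).** Let $\gamma$ be a nonempty untimed firing sequence from $M$ to $M$ whose markings all occur in the state-class graph, and let $\hat M$ be one of these markings. A *leap* of duration $d\ge0$ from $(M,x)$ is allowed if

1. every transition fired in $\gamma$ has lower bound $0$;
2. $d=0$, or every transition enabled in $\hat M$ has a positive upper bound; and
3. $x_t+d\le b_t$ for every $t$ that persists throughout $\gamma$.

The leap adds $d$ to the clocks in (3) and sets all other clocks to $0$.

A leap depends only on $M$, $\hat M$, and the sets of fired and persistent transitions. The possible combinations can be found by a search in a finite graph. Each gives a linear relation on clocks and parameters.

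**Theorem 2.** *Let $\mathcal N$ have bounded intervals, no inhibitor arcs, and a finite state-class graph with $\kappa$ classes. For every $\pi\models K_0$, a state is reachable in $\pi(\mathcal N)$ iff it is reachable by at most $10\kappa^2|T|$ ticks, firings and leaps. Consequently, one can compute a formula of linear real arithmetic that defines $\mathit{Reach}(\mathcal N)$.*

Quantifier elimination then gives exactly the valuations that reach, or avoid, a state predicate.

**Example 2.** In Example 1, a single leap with $\gamma=t_1$ reaches $x_{t_2}=1$ under the constraint $\lambda>0$.

## 5 Parameter Synthesis with Unbounded Intervals

This section allows upper bounds $\infty$, still without inhibitor arcs. A transition with interval $[0,\infty)$ contributes the same factor to every firing domain, although its clock may measure arbitrarily many iterations of a cycle.

### 5.1 Safety Is Undecidable

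**Theorem 3.** *The safety problem is undecidable for 1-safe parametric nets without inhibitor arcs whose state-class graph is finite. This holds with a single unbounded transition $g$ and the predicate "the place $\mathit{goal}$ is marked and $\mu<x_g<\mu+1$", where $\mu$ is a parameter.*

The clock $x_g$ simply measures global time.

### 5.2 Reachability Is Decidable

**Theorem 4.** *The reachability problem for state predicates is decidable for parametric nets without inhibitor arcs whose state-class graph is finite.*

**Example 3.** Let one token pass through $n$ phases. In phase $i$ it repeats a delay $[\lambda_i,\lambda_i]$ any number of times, making its choices by transitions with interval $[0,0]$. At each phase boundary it enables a new transition with interval $[0,\infty)$ and no outputs. The state-class graph is finite, and the differences between consecutive boundary clocks are arbitrary natural multiples of the $\lambda_i$. Reachability can therefore express existential Presburger arithmetic with divisibility, whose satisfiability problem is NEXP-complete [5].

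To prove Theorem 4, we split each clock into an overestimate, used for its upper bound, and an underestimate, used for its lower bound.

**Definition 2 (Timer graph).** A *timer graph* is a finite directed multigraph $H$ with a finite set $S$ of *upper* and *lower timers*. Each edge *keeps*, *resets* or *checks* each timer. Given constants $c\in\mathbb R_{\ge0}^S$, a step along an edge has a duration $d\ge0$ and leads from $x$ to $x'$, both in $\prod_s[0,c_s]$, subject to:

| | keep | reset | check |
|---|---|---|---|
| $s$ upper | $x_s+d\le x'_s$ | no condition | $x_s+d\le c_s$ |
| $s$ lower | $x'_s\le x_s+d$ | $x'_s=0$ | $x_s+d\ge c_s$ and $x'_s=0$ |

An *execution* is a sequence of consecutive steps along a path. For a timer graph and two of its vertices, the *atom* $\mathrm{Dur}(c,x,x',y)$ says that some nonempty path from the first vertex to the second has an execution from $x$ to $x'$ of total duration $y$. The vector $c$ is *repeatable* if, for every closed path $\gamma$ and every $n\ge1$, the path $\gamma^n$ has some execution. We put $|c|=\sum_s c_s$.

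Repeatability is what the state-class graph provides: a cycle of classes can be iterated under every parameter valuation that occurs in those classes.

A *divisibility formula* is built from homogeneous linear constraints (with $=,\le,<$) and divisibilities $\ell\mid\ell'$ between integer linear forms, using $\wedge$, $\vee$ and $\exists$. Its variables range over $\mathbb Z$. Satisfiability of such formulas is decidable by the theorem of Bel'tyukov and Lipshitz [6, 20].

The first lemma describes executions that are very long compared with the constants.

**Lemma 1 (Long executions).** *For each atom $\mathrm{Dur}$ one can compute a divisibility formula $\mathrm{Long}(c,x,x',y)$, and there exists $F:\mathbb N\to\mathbb N$, such that for all integer arguments:*

*(a) if $\mathrm{Dur}$ holds and $c$ is repeatable, then $\mathrm{Long}$ holds;*

*(b) if $\mathrm{Long}$ holds and $y>F(|c|)$, then $\mathrm{Dur}$ holds.*

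The second lemma removes a timer from executions that are short compared with its constant.

**Lemma 2 (Short executions).** *Given an atom $\mathrm{Dur}$, a timer $s$ and $k\in\mathbb N$, one can compute a formula $\mathrm{Short}$ such that, over the reals,*
$$\mathrm{Dur}\wedge y\le kc_s\ \Longrightarrow\ \mathrm{Short}\ \Longrightarrow\ \mathrm{Dur}.$$
*It is built by $\wedge,\vee,\exists$ from homogeneous linear constraints and from atoms over subgraphs of $H$ with timers $S\setminus\{s\}$ and unchanged constants.*

There is a gap between the linear bound in Lemma 2 and the bound $F$ in Lemma 1. We can avoid this gap, because we need only *one* parameter valuation.

**Lemma 3 (Separation).** *Let $\Phi$ be a divisibility formula, and let $y_i,z_i$ be finitely many integer linear forms, with $z_i\ge0$ on all solutions. Suppose that for every $k$ some solution satisfies $y_i>kz_i$ for all $i$. Then, for every $F:\mathbb N\to\mathbb N$, some solution satisfies $y_i>F(z_i)$ for all $i$.*

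The decision procedure replaces each atom by its formula $\mathrm{Long}$. If all the ratios $y/|c|$ can be made large simultaneously, Lemmas 3 and 1 give a run. Otherwise Lemma 2 removes a timer from some atom, and the procedure recurses.

## 6 Related Work

*State classes and clocks.* The distinction between firing domains and clock domains is classical, and underlies the strong state classes of Berthomieu and Vernadat [9]. For timed automata without parameters, Comon and Jurski [12] define the reachability relation in mixed linear arithmetic. For bounded parametric nets in general, even time-bounded reachability is undecidable [19]. The hypothesis on the state-class graph in Theorem 4 therefore cannot be replaced by boundedness.

*Stopwatches.* State reachability is undecidable for bounded stopwatch nets [8], with no assumption on their classes. The closest precedent for Theorem 1 is the undecidability result of Fränzle et al. [15] for timed automata with cost observers. Such observers resemble inhibited transitions with interval $[0,\infty)$. Theorem 1 needs only bounded intervals and one fixed net. Encoding correspondence problems by affine maps on digit expansions is a known idea; see Dube [14].

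*Parametric durations and divisibility.* Bruyère and Raskin [10], and André, Arcile and Lefaucheux [3], connect durations in automata with one parametric clock to divisibility. They obtain decidability for existential questions and undecidability with quantifier alternation. Theorem 3 adapts this kind of reduction. The algorithm of [3] cuts a run at the resets of its only clock, where all timing information is forgotten. Theorem 4 allows arbitrarily many parametric clocks that need never be reset together. We consider only closed intervals, so we do not formally subsume those results. The cycles in Definition 1 are related to the automata with only upper-bound invariants studied in [4].

*Proof methods.* The pumping expressions and stabilization used for Lemma 1 come from Hashiguchi [16], Leung [18] and Simon [22]; see also Colcombet [11]. The proof of Lemma 3 adapts the Chinese remainder construction of Lipshitz [20]. Related growth properties of divisibility formulas appear in [13].

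## 7 Concluding Remarks

We have determined when a finite state-class graph makes the reachability and safety problems for clock predicates decidable, according to whether inhibitor arcs and unbounded intervals are allowed. When neither is allowed, leaps give a terminating replacement for the folding search of [1]. We have not implemented this method.

Our proof of Theorem 4 gives no complexity bound. It would be useful to find one, and to extend Theorems 2 and 4 to open firing intervals.

## A Proofs of the Results

### A.1 Proof of Theorem 1

There are fixed morphisms $g,h:\Delta^*\to\{0,1\}^*$ for which the set
$$X=\{u : g(w)u=h(w)\text{ for some }w\in\Delta^*\}$$
is r.e.-complete. Indeed, apply the reduction to the modified correspondence problem [17, Section 8.5] to a universal machine. Only the first pair depends on the input, and one of its words is a prefix of the other. Cancel this prefix, reverse all words, and apply a binary code of fixed length.

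*The net.* There are five *registers* $A,B,Z,Z',W$. A register $r$ is a transition that loops on its own marked place and also outputs a token to a place $f_r$. Its interval is $[1,1]$, except that $W$ has $[0,1]$. Its *value* is $v_r=1-x_r$. The place $f_r$ inhibits every transition that does not consume from it.

One further token moves through control places, each of which inhibits some registers. There are two kinds of instructions.

- $\mathsf{wait}(R)$ is a control place at which exactly the registers in $R$ run. It is left by a transition with interval $[0,1]$. The effect is to subtract some $d\in[0,1]$ from the values in $R$.
- $\mathsf{move}(r,R)$, where $r\ne W$ and $r\notin R$, is a control place at which exactly $R\cup\{r\}$ runs. It is left by a transition with interval $[0,0]$ that also consumes from $f_r$. The effect is to subtract $v_r$ from the values in $R$ and to set $v_r=1$.

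An instruction can complete exactly when no value becomes negative. If a register fires other than as the first argument of a $\mathsf{move}$, no transition is ever active again. The net is therefore 1-safe.

The control first executes
$$\mathsf{wait}\{A,B\};\ \mathsf{wait}\{A,Z\};\ \mathsf{wait}\{B,Z\};\ \mathsf{wait}\{Z,W\};\ \mathsf{move}(Z,\emptyset).$$
With waiting times $d_1,\dots,d_4$, this gives $v_A=1-d_1-d_2$, $v_B=1-d_1-d_3$ and $x_W=d_4$, where $d_2+d_3+d_4\le1$. Thus every pair $(v_A,v_B)\in[0,1]^2$ occurs with $x_W=0$, and the pairs occurring with $x_W=1$ are exactly those with $v_A=v_B$. The register $W$ never runs again.

For $r\in\{A,B\}$, define
$$\begin{aligned}
\mathsf{flip}(r)&=\mathsf{move}(r,\{Z\});\ \mathsf{move}(Z,\{Z'\});\ \mathsf{move}(Z',\{r\}),\\
\mathsf{pop}_1(r)&=\mathsf{move}(r,\{Z,Z'\});\ \mathsf{move}(Z,\{r\});\ \mathsf{move}(Z',\{r\}),\\
\mathsf{pop}_0(r)&=\mathsf{flip}(r);\ \mathsf{pop}_1(r);\ \mathsf{flip}(r).
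\end{aligned}$$
These sequences start and end with $v_Z=v_{Z'}=1$. The first maps $v_r$ to $1-v_r$. The sequence $\mathsf{pop}_i(r)$ maps $v_r$ to $2v_r-i$, and can complete exactly when the result lies in $[0,1]$.

After initialization, the control enters a place $\mathit{hub}$, where no register runs. For each $\delta\in\Delta$, a transition with interval $[0,0]$ starts a branch that pops the digits of $g(\delta)$ from $A$, pops those of $h(\delta)$ from $B$, and returns to $\mathit{hub}$.

*The graph is finite.* Each pop maps its domain onto $[0,1]$. So, along every firing sequence ending at $\mathit{hub}$, all pairs in $[0,1]^2$ occur with $x_W=0$. All these sequences have the same class: $(\theta_A,\theta_B,\theta_W)$ ranges over $[0,1]^3$ and the other coordinates are fixed. Only boundedly many consecutive firings can avoid $\mathit{hub}$, so there are finitely many classes.

*Reachability.* For $u\in\{0,1\}^*$, consider the state at $\mathit{hub}$ with $x_W=1$, with $v_A=0.u1$ and $v_B=0.1$ in binary, and with all other clocks $0$. The branches $w\in\Delta^*$ produce these two values exactly from the initial values $0.g(w)u1$ and $0.h(w)1$. These can occur with $x_W=1$ iff they are equal, that is, iff $g(w)u=h(w)$. So the state is reachable iff $u\in X$.

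Finally, reachability is r.e., since each firing sequence gives a linear system. ∎

### A.2 Proof of Theorem 2

Fix $\pi$, and consider all classes at this valuation.

*Leaps are sound.* Fire $\gamma$ once without delay. Then fire it $n$ times, each time with a tick $d/n$ at one fixed occurrence of $\hat M$. Finally fire it once more without delay.

A transition that does not persist throughout $\gamma$ has its clock reset before the first tick, between any two ticks, and after the last. So each tick brings that clock to at most $d/n$, and affects it only if the transition is enabled in $\hat M$. For large $n$, this is a legal run with the effect of the leap.

*Shortening the prefix.* Consider a run ending in $(M,x)$. Every class is reached by fewer than $\kappa$ firings, which settles the case where nothing is enabled in $M$. Otherwise, among the transitions enabled in $M$, let $t$ be one whose last enabling is earliest. Say it occurs at firing $j$, where $j=0$ denotes the start.

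Suppose $j\ge1$, and let $(M',x')$ be the state just after the first $j-1$ firings. No transition enabled in $M'$ persists to the end. Define a point $\theta$ of its firing domain as follows. If $u$ persists until it fires, let $\theta_u$ be the time until that firing. Otherwise let $\theta_u=b_u-x'_u$.

The rest of the run is legal from any state at $M'$ whose firing domain contains $\theta$, and it leads to the same final state. We may therefore replace the first $j-1$ firings by fewer than $\kappa$ firings with the same class. This prefix takes at most $2\kappa$ steps.

*Counting slow firings.* Call $u$ *slow* if $a_u>0$. The transition $t$ persists after firing $j$. Between two subsequent firings of a slow $u$, its clock $x_t$ grows by at least $a_u$, in every run with this firing sequence. Hence the supremum of $\theta_t$ in the class, which is finite, decreases by at least $a_u$. So $u$ fires at most $\kappa$ times after firing $j$.

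*Shortening the suffix.* In the part after the prefix, designate

- the slow firings after firing $j$;
- for each of them, the firing that last enabled the transition concerned; and
- the firings that last enable the transitions enabled in $M$, which include firing $j$ if $j\ge1$.

At most $3\kappa|T|$ firings are designated, and no slow transition fires in the stretches they delimit.

By repeatedly passing to the last visit of the current marking, write each stretch as $L_1u_1L_2\cdots u_{m-1}L_m$. Here $m\le\kappa$, each $u_i$ is a firing, and each $L_i$ returns to its initial marking. If $L_i$ contains no firing, replace it by one tick. Otherwise replace it by a leap of the same duration. If that duration is positive, take for $\hat M$ a marking at which $L_i$ spends positive time.

These replacements can only lower clocks, so all upper bounds remain satisfied. A clock is lowered only if its transition was last enabled inside a replaced $L_i$. By the choice of designated firings, this affects neither a slow firing nor the final state.

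The number of steps is at most $2\kappa+2\kappa(3\kappa|T|+1)\le10\kappa^2|T|$. A disjunction over all step sequences of at most this length defines $\mathit{Reach}(\mathcal N)$. ∎

### A.3 Proof of Theorem 3

By the negative solution of Hilbert's tenth problem [21], it is undecidable whether a system of linear equations and equations $\lambda_j=\lambda_i^2$ has a solution in positive integers. Let $K_0$ consist of the linear equations, all constraints $\lambda_i\ge1$, and $\mu\ge2\sum_i\lambda_i$.

The transition $g$ has interval $[0,\infty)$, its own marked input place, and no outputs. A control token immediately chooses a *branch* $(I,\alpha,\beta)$. In that branch it repeats a delay with interval $I$ any number of times, and then moves to $\mathit{goal}$ after a delay in $[\mu+1-\beta,\mu-\alpha]$. All choices are made by transitions with interval $[0,0]$. A self-loop with interval $[0,0]$ stops time at $\mathit{goal}$.

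The branch can reach the predicate iff a sum of zero or more elements of $I$ lies in the open interval $(\alpha,\beta)$. We use the first branch below for each $i$, and the other three for each equation $\lambda_j=\lambda_i^2$.

| $I$ | $(\alpha,\beta)$ | The branch avoids the predicate |
|---|---|---|
| $[1,1]$ | $(\lambda_i-1,\lambda_i)$ | iff $\lambda_i\in\mathbb N$ |
| $[\lambda_i,\lambda_i]$ | $(\lambda_j-\lambda_i,\lambda_j)$ | iff $\lambda_i$ divides $\lambda_j$ |
| $[\lambda_i+1,\lambda_i+1]$ | $(\lambda_j-1,\lambda_j+\lambda_i)$ | iff $\lambda_i+1$ divides $\lambda_j-1$ |
| $[\lambda_i,\lambda_i+1]$ | $(\lambda_j-1,\lambda_j)$ | if $\lambda_j=\lambda_i^2$, and only if $\lambda_j\le\lambda_i^2$ |

All final delays are valid intervals, because $\beta-\alpha\ge1$ and $\beta\le\mu$. The last row is for integer $\lambda_i$. It holds because $\bigcup_n[n\lambda_i,n(\lambda_i+1)]$ contains $[\lambda_i^2,\infty)$ and misses $(\lambda_i^2-1,\lambda_i^2)$.

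If all branches avoid the predicate, then $\lambda_j=k\lambda_i$ with $1\le k\le\lambda_i$ and $k\equiv-1\pmod{\lambda_i+1}$. Hence $k=\lambda_i$. Conversely, every solution of the system avoids the predicate in all branches.

Initially and after each control firing, the class consists of $K_0$ and the static intervals of the enabled transitions. Since $g$ fires at most once, there are finitely many classes. ∎

### A.4 Proof of Lemma 1

We first express executions by weighted automata, and then prove a pumping lemma for such automata.

**Automata for difference constraints.** Write $z_0$ for the current time, and put $z_s=z_0-x_s$ and $x_0=0$. The conditions for a step along an edge $e$, including $d\ge0$ and the bounds on $x,x'$, become difference constraints on $z,z'$. Their right-hand sides are $0$, $c_s$ or $-c_s$. The last occurs only in a check of a lower timer.

Define an automaton whose letters are the edges of $H$. Its states are the pairs $(C,q)$, where $C$ is a vertex and $q\in\{-1,0,1\}^{S\cup\{0\}}$ has coordinate sum in $\{-1,0,1\}$. Suppose that $e$ leads from $C$ to $C'$, and that some subset of its constraints sums to
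$$q'\cdot z'-q\cdot z\le\ell(c).$$
Then there is a transition from $(C,q)$ to $(C',q')$ with letter $e$ and *weight* $\ell(c)$.

Transitions preserve the coordinate sum of $q$. The automaton thus splits into parts $\mathcal A_0,\mathcal A_+,\mathcal A_-$. Runs may start and end in any state. For a run $\rho$ whose first and last vectors are $q$ and $q'$, put
$$\operatorname{val}(\rho)=\operatorname{weight}(\rho)+q'\cdot x'-q\cdot x.$$
The constraint $z_0-z'_0\le0$ gives, on every path, a *zero run* of $\mathcal A_-$. It has constant $q$, and weight and value $0$.

**Lemma 4.** *A nonempty path $w$ has an execution from $x$ to $x'$ of duration $y$ iff all runs on $w$ satisfy $\operatorname{val}\ge0$ in $\mathcal A_0$, $\operatorname{val}\ge y$ in $\mathcal A_+$, and $\operatorname{val}\ge-y$ in $\mathcal A_-$.*

*Proof.* Necessity follows by adding the constraints along a run.

For sufficiency, use one copy of $z$ at each position of $w$, and fix the first and last copies according to $x,x',y$. If this difference system is infeasible, its constraint graph has a negative simple cycle, or a simple path between two fixed variables whose constraints sum to a false inequality.

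Split the constraints of this cycle or path according to the letters of $w$. Each variable occurs at most once with each sign, and the contributions to every inner copy of $z$ cancel. The partial sums thus form a run that violates the stated condition. ∎

**Pumping.** A *term* is built from letters by concatenation and a unary operation $\sharp$. Its *$m$-expansions* are defined recursively: an $m$-expansion of $G^\sharp$ is a concatenation of at least $m$, possibly different, $m$-expansions of $G$. Let $E[m]$ be the word obtained by replacing every $\sharp$ in $E$ by the exponent $m$. Writing $\Psi$ for the vector of letter counts, put
$$\operatorname{coset}(E)=\Psi(E[1])+\sum_{G^\sharp\text{ a subterm of }E}\mathbb Z\,\Psi(G[1]).$$

Suppose that some transitions of a finite automaton are *marked*. The *profile* of a run consists of its two end states and the number of uses of each marked transition. One profile is *above* another if the end states agree and each count is at least as large.

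**Lemma 5.** *Given such an automaton and a regular language $L$ of nonempty words, one can compute finitely many pairs $(U,E)$, where $U$ is a finite set of profiles and $E$ is a term, with the following properties.*

*(i) For each $w\in L$ there is a pair such that $\Psi(w)\in\operatorname{coset}(E)$ and each profile in $U$ is the profile of a run on $w$.*

*(ii) For each pair and each $n$, all sufficiently large $m$ satisfy the following. Every $m$-expansion of $E$ lies in $L$, and every run on it either has a profile above one in $U$ or uses marked transitions at least $n$ times.*

*Proof.* First consider a *distance automaton*: it has initial and final states and transition costs $0$ or $1$. The cost of a word is the least cost of an accepting run, or $\infty$ if there is none. We claim that one can compute a number $N$ and a finite set $\mathcal E$ of terms such that

- every nonempty word of cost greater than $N$ has its letter counts in $\operatorname{coset}(E)$ for some $E\in\mathcal E$; and
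- for each $E\in\mathcal E$, the least cost of an $m$-expansion tends to infinity with $m$.

Use matrices indexed by states, with entries $0<1<\omega<\infty$ and the $(\min,\max)$ product. The *type* of a letter is its matrix of least costs. For an idempotent matrix $e$, define the idempotent matrix
$$e^\sharp(p,q)=\min_r\max\{e(p,r),\,e(r,r)^\sharp,\,e(r,q)\},$$
where $1^\sharp=\omega$ and $\sharp$ fixes the other entries.

We use the following factorization theorem ([22]; [11, Theorem 3.3]). There is a computable $h$ such that every nonempty word is the sequence of leaves of a tree of height at most $h$, with inner nodes of two kinds. A node of the first kind has two children and the product of their types. A node of the second kind has at least two children, all of the same idempotent type $e$, and has type $e^\sharp$.

Give types to terms by the same operations. Let $\mathcal E_0$ be the alphabet. Obtain $\mathcal E_{k+1}$ from $\mathcal E_k$ by adding all concatenations of two terms and, for each idempotent type $e$ occurring in $\mathcal E_k$, the term $E_1^\sharp\cdots E_r^\sharp$, where the $E_i$ are all the terms of that type in $\mathcal E_k$. This term has type $e^\sharp$, and its coset is a group containing each $\operatorname{coset}(E_i)$. By induction, every tree of height at most $k$ has a term of the same type in $\mathcal E_k$ whose coset contains its letter counts.

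Let $\mathcal E$ consist of the terms in $\mathcal E_h$ whose type has no entry $\le1$ from an initial to a final state, and let $N=2^h$. By induction, in a tree of height $k$ an entry $0$ is witnessed by a run of cost $0$, and an entry $1$ by a run of cost at most $2^k$. This proves the first assertion of the claim.

For the second, fix $n\ge1$. We show by induction on terms that, for large $m$, a run of cost less than $n$ on an $m$-expansion forces the corresponding entry to be at most $1$, and to be $0$ if the cost is $0$. Letters and concatenations are immediate. For $G^\sharp$ with $G$ of type $e$, the run has positive cost on fewer than $n$ factors. For large $m$, it therefore loops at some state $r$, at cost $0$, on a nonempty block of inner factors. Induction and idempotence give $e(r,r)=0$ and the required bounds on $e(p,r)$ and $e(r,q)$. The claim follows.

We now construct the pairs recursively, starting with $L$ and $U=\emptyset$. Build a distance automaton with cost $0$ outside $L$. On $L$, its cost is the least number of marked transitions in a run whose profile is not above any in $U$. Counters with finite caps suffice to test this condition. Apply the claim, and output $(U,E)$ for each $E\in\mathcal E$. These pairs satisfy (ii).

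Next, for each profile $u$ with total count at most $N$ that is not above any in $U$, recurse with $U\cup\{u\}$ and the regular language of those words in $L$ that have a run of profile $u$. These calls cover the words of cost at most $N$, which gives (i). The recursion is finitely branching, and by Dickson's lemma it has no infinite branch. ∎

**Nonnegative weights.** Let $\mathcal B$ be the disjoint union of $\mathcal A_0$ and the synchronous product $\mathcal A_+\times\mathcal A_-$. We call the runs of the product *pair runs*. Their weights and values are the sums of those of their components.

If $c$ is repeatable, then $\mathcal B$ has no cycle of negative weight. Indeed, by Lemma 4 the $n$th power of a cycle has nonnegative value for suitable $x,x'$, and these vectors are bounded independently of $n$.

For integer repeatable $c$, let $p(b)$ be the least weight of a possibly empty path ending in the state $b$ of $\mathcal B$. With $|\mathcal B|$ the number of states, we have
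$$-2|\mathcal B|\,|c|\le p(b)\le0,\qquad \operatorname{weight}(b\to b')+p(b)-p(b')\ge0. \tag{1}$$
Call the last expression the *reduced weight* of the transition.

The formula $\mathrm{Long}$ requires $0\le x,x'\le c$ and asserts the existence of integers $p(b)$ satisfying (1). By a disjunction, it specifies which reduced weights are positive, and we mark those transitions. The value of a run is then a linear form $\operatorname{val}(u)$ in $c,x,x',p$ that depends only on its profile $u$. For fixed values of these variables, it is monotone in $u$ and tends to infinity with the number of marked transitions.

**The formula.** Apply Lemma 5 to $\mathcal B$ and the language of nonempty paths between the two vertices of the atom. Each resulting pair $(U,E)$ contributes disjuncts to $\mathrm{Long}$, in one of two ways.

*Case 1: $U$ contains no profile of a pair run.* The disjunct says that $\operatorname{val}(u)\ge0$ for all $u\in U$.

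*Case 2: $U$ contains the profile $u$ of a pair run.* Let $L_u$ be the regular language of pair runs $(\varphi,\beta)$ with profile $u$ over the same paths. Its letters are transitions of $\mathcal A_+\times\mathcal A_-$.

Let $\mathcal B_u$ read such a word and guess a run of $\mathcal B$ on the same path. It has three disjoint components, for runs of $\mathcal A_0$, runs $(\varphi',\beta)$, and runs $(\varphi,\beta')$. Marks and values are inherited from $\mathcal B$. Give the components the *thresholds* $0$, $r'$ and $r$, respectively, where $r,r'$ are new variables. Suppose that
$$r,r'\ge0,\qquad r+r'=\operatorname{val}(u),\qquad y=\operatorname{val}(\varphi)-r. \tag{2}$$
Then $\operatorname{val}(\varphi')\ge y$ iff $\operatorname{val}(\varphi',\beta)\ge r'$, and $\operatorname{val}(\beta')\ge-y$ iff $\operatorname{val}(\varphi,\beta')\ge r$. So the conditions of Lemma 4 say exactly that all runs of $\mathcal B_u$ on $(\varphi,\beta)$ meet their thresholds.

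Write $\operatorname{val}(\varphi)=\nu(\varphi,\beta)+\xi$. Here $\nu$ is the weight of the first component, which is additive over letters, and $\xi$ is a linear form in $x,x'$ determined by $u$.

Apply Lemma 5 to $\mathcal B_u$ and $L_u$. Each resulting pair $(U',E')$ gives a disjunct asserting that there are $r,r'\ge0$ with $r+r'=\operatorname{val}(u)$, such that all profiles in $U'$ meet their thresholds and
$$y+r-\xi\ \in\ \nu(E'[1])+\sum_{G^\sharp\text{ a subterm of }E'}\mathbb Z\,\nu(G[1]). \tag{3}$$
Condition (3) is expressed with one quantified variable and one divisibility for each summand.

**Proof of (a).** Take an executable path $w$, the integers $p(b)$ defined above, and the pair given by Lemma 5(i). In Case 1, the disjunct holds by Lemma 4. In Case 2, take a pair run on $w$ with profile $u$, and put $r=\operatorname{val}(\varphi)-y$ and $r'=y+\operatorname{val}(\beta)$. Lemma 4 gives (2) and all the thresholds. A second use of Lemma 5(i) gives a disjunct that holds.

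**Proof of (b).** For a given $|c|$, there are only finitely many disjuncts and finitely many admissible integer values of $c,x,x',p,r,r'$. It therefore suffices to fix these, and to show that $\mathrm{Dur}$ holds for every sufficiently large $y$ satisfying the disjunct.

*Case 1.* Let $\operatorname{lo}(w)$ be the maximum of $-\operatorname{val}(\beta)$ over the runs $\beta$ of $\mathcal A_-$ on $w$. The zero run gives $\operatorname{lo}(w)\ge0$. By Lemma 5(ii), for every $R\ge0$ there is $m$ such that, on all $m$-expansions $w$ of $E$, the runs of $\mathcal A_0$ have nonnegative value and the pair runs have value at least $R$. By Lemma 4,
$$w\text{ has executions from }x\text{ to }x'\text{ of every duration in }[\operatorname{lo}(w),\operatorname{lo}(w)+R]. \tag{4}$$

Call a letter *slow* if it checks a lower timer with a positive constant. Weights in $\mathcal A_-$ are at least $-|c|$ on slow letters, and nonnegative on the others. Let $n_E$ be the length of $E[1]$.

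If no subterm $G^\sharp$ contains a slow letter, then $\operatorname{lo}(w)\le(n_E+2)|c|$ for all expansions. For any larger $y$, apply (4) with $R=y$.

Otherwise, choose an innermost $G^\sharp$ containing a slow letter. Then $G[m]$ has at most $n_E$ slow letters, for every $m$. Let $n_-$ be the number of states of $\mathcal A_-$, put $R=n_-n_E|c|$, and choose $m$ accordingly. Let $w_j$ be $E[m]$ with one block $G[m]^m$ lengthened to $G[m]^{m+j}$.

Consecutive checks of a lower timer $s$ are at least $c_s$ apart, so (4) implies $\operatorname{lo}(w_j)\to\infty$. Let $y\ge\max_{j\le n_-}\operatorname{lo}(w_j)$, and take the least $j$ with $\operatorname{lo}(w_j)>y$. Then $j>n_-$.

A run attaining $\operatorname{lo}(w_j)$ has a loop on $k$ consecutive copies of $G[m]$ in that block, for some $1\le k\le n_-$. This loop has weight at least $-R$. Deleting it shows that
$$y-R<\operatorname{lo}(w_j)-R\le\operatorname{lo}(w_{j-k})\le y.$$
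By (4), $w_{j-k}$ has an execution of duration $y$.

*Case 2.* By Lemma 5(ii), choose $m\ge2$ such that all $m$-expansions of $E'$ lie in $L_u$ and all runs on them meet their thresholds. By (2), it remains to find such an expansion on which $\nu$ equals $y+r-\xi$.

For each subterm $G^\sharp$, the word $G[m]$ occurs twice in succession in a run, so its first component is a cycle of $\mathcal A_+$. Pairing this cycle with the zero run gives a cycle of $\mathcal B$. Hence $\nu(G[m])\ge0$ by (1).

The difference $\nu(G[m])-\nu(G[1])$ is an integer combination of the numbers $\nu(G'[1])$, for subterms $G'^\sharp$ of $G$. By induction on nesting, the numbers $\nu(G[m])$ therefore generate the same group as the numbers $\nu(G[1])$. This group also contains $\nu(E'[m])-\nu(E'[1])$.

Lengthening one block of $E'[m]$ for each $G^\sharp$ realizes every value in
$$\nu(E'[m])+\sum_G\mathbb N\,\nu(G[m]).$$
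The generators are nonnegative integers, so this set contains all sufficiently large members of the coset (3). ∎

### A.5 Proof of Lemma 2

The formula $\mathrm{Short}$ describes a concatenation of at most $3k+3$ single steps and at most $3k+4$ *blocks*, with matching vertices and timer values, and with total duration $y$. A single step is a linear condition. A block is an atom without the timer $s$, together with one of the conditions below. These refer to its duration $d$ and to the values $v,v'\in[0,c_s]$ of $s$ at its ends.

1. $s$ is upper and $v+d\le v'$.
2. $s$ is lower, the block uses only edges that keep $s$, and $v'\le v+d$.
3. $s$ is lower, the block uses no edge that checks $s$, and $v'=0$.
4. $s$ is lower and $c_s=0$.

Each block extends to an execution with $s$. At its inner positions, give $s$ the value $v$ plus the elapsed time in case 1, the same value capped at $c_s$ in case 2, and $0$ in cases 3 and 4. Thus $\mathrm{Short}$ implies $\mathrm{Dur}$.

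Conversely, take an execution with $y\le kc_s$.

*Suppose that $s$ is lower.* If $c_s=0$, use one block of kind 4. Otherwise there are at most $k+1$ checks of $s$. Make them single steps. In each of the at most $k+2$ remaining stretches, make the last reset of $s$, if there is one, a single step too. The part before this reset becomes a block of kind 3, since the reset ignores the incoming value. The part after it, or the whole stretch if there is no reset, has kind 2.

*Suppose that $s$ is upper.* Repeatedly take a maximal prefix of duration at most $c_s$, and make the next step single. This gives at most $k$ single steps and $k+1$ stretches. In each stretch, also make single the first and last steps that do not keep $s$.

The parts outside these two steps keep $s$, and so have kind 1. Between them, redefine $s$ as the time elapsed since the first. This is legal because the whole stretch lasts at most $c_s$, and it gives another block of kind 1. There are at most $3k+2$ single steps in total. ∎

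### A.6 Proof of Lemma 3

By passing to a disjunct and freeing the quantified variables, assume that $\Phi$ is a conjunction. In a nonprincipal ultrapower ${}^*\mathbb Z$, it has a solution with $y_i>kz_i$ for all $i$ and all $k\in\mathbb N$. Let $\Gamma$ be the ordered group generated by the values of the variables. It is free abelian of finite rank.

Let $X\subseteq\Gamma$ consist of the nonzero values of the $y_i$, of the $z_i$, of both sides of each divisibility, and of the forms compared with $0$ in $\Phi$. It suffices to find a homomorphism $h:\Gamma\to\mathbb Z$ that preserves the signs of the elements of $X$ and the divisibilities of $\Phi$, and satisfies $h(y_i)>F(h(z_i))$.

*A basis.* The convex subgroups of $\Gamma$ form a finite chain. Each successive quotient is archimedean, and so embeds in $\mathbb R$ as an ordered group. Approximate this embedding by a nonzero homomorphism to $\mathbb Q$ that preserves the signs of the nonzero images of elements of $X$. Choose a basis of its kernel, followed by an element mapped to the positive generator of its image.

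Lifting these bases gives a basis $b_1,\dots,b_n$ of $\Gamma$ with two properties. Every convex subgroup is spanned by an initial segment, and every element of $X$ has the sign of its last nonzero coordinate. For $f\ne0$, call the index of that coordinate the *level* of $f$, and write $\operatorname{lc}(f)$ for the coordinate. Each $z_i$ is zero or has smaller level than $y_i$.

For $d\ne0$, write $d\preceq f$ if $d$ divides $mf$ in ${}^*\mathbb Z$ for some ordinary integer $m\ge1$. This relation is transitive. For fixed $d$, the set of such $f$ is a subgroup, and it contains $f$ whenever it contains a nonzero multiple of $f$. Moreover,
$$d\preceq f\ \text{ and }\ \operatorname{level}(f)\le\operatorname{level}(d)\quad\Longrightarrow\quad f\in\mathbb Q\,d. \tag{5}$$
Indeed, $f$ then lies in the convex subgroup generated by $d$, so $mf/d$ is an ordinary integer.

Write each nonzero $f\in\Gamma$ as $mf^\circ$, where $m\in\mathbb Z$, the coordinates of $f^\circ$ are coprime, and $\operatorname{lc}(f^\circ)>0$. Let $Y$ be the least set that contains $f^\circ$ for all $f\in X$ and, for any distinct $f,g\in Y$ of equal level, contains
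$$e(f,g)=\bigl(\operatorname{lc}(g)f-\operatorname{lc}(f)g\bigr)^\circ.$$
This operation lowers the level, so $Y$ is finite. Call a prime *small* if it is at most $|Y|$, divides some $\operatorname{lc}(f)$ with $f\in Y$, or divides one of the factors $m$ removed in forming $Y$. Call the other primes *large*.

*Small primes.* By Łoś's theorem, some homomorphism $h_0:\Gamma\to\mathbb Z$ is nonzero on $X$ and preserves the divisibilities of $\Phi$. Choose $K$ greater than the $p$-adic valuation $v_p(h_0(f))$ for all $f\in X$ and all small $p$. We will ensure that $h\equiv h_0\pmod{p^K}$ for each small $p$. Then every divisibility of $\Phi$ holds under $h$ at the small primes.

*Large primes.* We choose $h(b_1),\dots,h(b_n)$ in order. Let $Y_j$ consist of the elements of $Y$ of level at most $j$. We keep $h$ nonzero on $Y_j$ and maintain this invariant:

> For each large prime $p$ dividing some $h(f)$ with $f\in Y_j$, there are $d_p\in Y_j$ and $k_p\ge1$ such that, for all $f\in Y_j$, the valuation $v_p(h(f))$ is $k_p$ if $d_p\preceq f$, and $0$ otherwise.

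At stage $j$, consider each of the finitely many large primes $p$ that already occur in the invariant.

- Suppose that $d_p\preceq f_0$ for some $f_0\in Y$ of level $j$. Choose $h(b_j)$ modulo $p^{k_p}$ so that $p^{k_p}\mid h(f_0)$. For any other $f\in Y$ of level $j$, we have $d_p\preceq f$ iff $d_p\preceq e(f,f_0)$. By the invariant for $e(f,f_0)$, we get $p^{k_p}\mid h(f)$ in that case, and $p\nmid h(f)$ otherwise. Since $p>|Y|$, we can lift the choice modulo $p^{k_p+1}$ so that no $h(f)$ with $f\in Y$ of level $j$ is divisible by $p^{k_p+1}$.
- If there is no such $f_0$, choose $h(b_j)$ modulo $p$ so that $p\nmid h(f)$ for all $f\in Y$ of level $j$. Again $p>|Y|$ makes this possible.

By the Chinese remainder theorem, these conditions and those for the small primes hold on an arithmetic progression. Choose $h(b_j)$ in it so large that all elements of $X\cup Y$ of level $j$ receive the sign of their last coordinate, and $h(y_i)>F(h(z_i))$ for all $y_i$ of level $j$.

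Suppose that a new large prime $p$ divides $h(f)$, with $f\in Y$ of level $j$. It divides no other $h(g)$ with $g\in Y$ of that level, since it would then divide $h(e(f,g))$ and would not be new. Put $d_p=f$ and $k_p=v_p(h(f))$. By (5), the invariant holds.

Finally, let $f\mid g$ be a divisibility of $\Phi$. If $g=0$, there is nothing to prove. Otherwise $f\ne0$ and $f^\circ\preceq g^\circ$. If a large $p$ divides $h(f)$, then $d_p\preceq f^\circ\preceq g^\circ$, so $v_p(h(f))=k_p=v_p(h(g))$. Hence $h(f)\mid h(g)$. ∎

### A.7 Proof of Theorem 4

*From nets to timer graphs.* Turn the state-class graph into a timer graph. Give each transition $t$ a lower timer with constant $a_t$ and, if $b_t\ne\infty$, an upper timer with constant $b_t$. An edge through which $t$ persists keeps these timers. Every other edge acts as follows.

- It checks the lower timer if it fires $t$, and resets it otherwise.
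- It checks the upper timer if $t$ is enabled at its source, and resets it otherwise.

A run of the net gives an execution from $0$, with upper timers $x_t$ and lower timers $\min(x_t,a_t)$. Conversely, in any execution from $0$ at the initial class, upper timers overestimate the true clocks and lower timers underestimate them. So its delays and firings form a run of the net.

Now consider a run whose last state satisfies $\phi$. Cut it at the firings that last enable the transitions enabled at the end. This leaves at most $|T|$ single steps, at most $|T|+1$ stretches, and a final tick. There are finitely many choices for

- the set $V$ of classes visited;
- the sequence of single steps and nonempty stretches, with their end classes;
- the position at which each transition enabled at the end is last enabled; and
- a disjunct in a disjunctive normal form of $\phi$ at the final marking.

For each choice, describe each stretch by an atom over the subgraph on $V$. After the last enabling of a transition, allow only edges through which it persists, both in stretches and in single steps. Every final clock is then a sum of durations. Thus $\phi$ and the legality of the final tick are linear conditions. Add the equations defining $c$ from $\pi$, and require $\pi$ to lie in the parameter projection of every class in $V$.

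The instance is positive iff one of these finitely many conjunctions is satisfiable. In each solution, the constants are repeatable for every atom. Indeed, if $\gamma$ is a closed path at the class of $\sigma$, then $\sigma\gamma^n$ has the same class. If that class is in $V$, its projection contains $\pi$, so $\pi(\mathcal N)$ can fire $\sigma\gamma^n$.

Replace the constant $1$ in all linear conditions by a new positive variable. Atoms and repeatability are invariant under positive scaling, so this preserves satisfiability. We obtain *queries*: conjunctions of homogeneous linear constraints and atoms, whose constants are repeatable in every solution.

A query with a real solution has an integer solution. To see this, fix the witnessing paths, take a rational solution of the resulting linear system, and scale it.

*Refuting queries.* We give a procedure that halts exactly on the unsatisfiable queries.

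An atom without timers says only that a suitable path exists and that $y\ge0$, so eliminate such atoms. If no atoms remain, halt iff the linear system is infeasible. Otherwise let $\psi$ be the linear part, and let atom $i$ have timers $S_i$, constants $c^i$ and duration $y_i$. For $k=1,2,\dots$, decide the satisfiability of the divisibility formula
$$\psi\wedge\bigwedge_i\bigl(\mathrm{Long}_i\wedge y_i>k|c^i|\bigr). \tag{6}$$

If (6) is satisfiable for every $k$, then Lemma 3 gives a solution in which each $y_i$ exceeds the bound in Lemma 1(b). The query is then satisfiable. So on an unsatisfiable query we find a $k$ for which (6) is unsatisfiable.

For any such $k$, Lemma 1(a) shows that every integer solution of the query satisfies $y_i\le k|c^i|$ for some $i$. It then satisfies $y_i\le k|S_i|\,c^i_s$ for some $s\in S_i$. For each pair $(i,s)$, replace atom $i$ by the formula of Lemma 2 for the bound $k|S_i|$, and expand the disjunctions. The original query is satisfiable iff one of the resulting conjunctions is. These are again queries, since repeatability is preserved by deleting edges and timers. Run the procedure on all of them, and halt when all these calls have halted.

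Each recursive call replaces one atom by finitely many atoms with fewer timers. The multiset of timer counts therefore decreases in a well-founded order. The recursion tree is finitely branching, and so it is finite. Thus the procedure halts on every unsatisfiable query. It does not halt on a satisfiable query, since such a query either never leaves the loop over $k$, is a feasible linear system, or has a satisfiable child.

Negative instances of the reachability problem are therefore recursively enumerable. So are positive instances, by enumerating firing sequences and solving linear systems. Running both procedures in parallel decides the problem. ∎
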